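\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\fp}{fp}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\KL}{KL}

\title{Optimal rates for the classification of sparse binary vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-label classification with $L$ labels, where false negatives are minimized under a constraint on the prediction.
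Chzhen (2019) bounded the excess risk of plug-in rules for two constraints, given margin conditions and a regression estimator that concentrates exponentially at rate $N^{-\gamma/2}$.
We improve both bounds, require the estimator to be accurate only with probability $3/4$, and prove matching lower bounds.
When at most $K\le L/2$ labels may be predicted, the optimal rate is $\frac KL(\log(eL/K)/N)^{\gamma(1+\alpha)/2}$.
This gains a factor of almost $L$ and shows that the conjectured factor $K/L$ is correct up to a necessary logarithm.
When the conditional number of false positives is bounded, we raise the exponent of $1/N$ from $\gamma(\alpha_1\wedge\alpha_2)/2$ to $\gamma((1+\alpha_1)\wedge\alpha_2)/2$ and again gain a factor of almost $L$.
At almost every feature vector, our rule meets the constraint exactly with a prescribed probability $1-\rho$.
For large $N$, its excess risk is optimal among such rules, including the logarithms of $L$ and $1/\rho$.
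\end{abstract}

\section{Introduction}

In multi-label classification an object, such as a text or an image, carries a few relevant labels out of a long list.
Missing a relevant label is usually the more costly error.
\citet{Chzhen19} therefore proposed to minimize false negatives over a constrained set of classifiers, and analyzed plug-in rules built on any regression estimator with exponential concentration at rate $N^{-\gamma/2}$.
For classifiers that predict at most $K$ of the $L$ labels, and for classifiers with at most $\beta$ expected false positives given the features, the excess risk bounds stated there are respectively of order
\begin{equation}\label{eq:old}
\frac{K(L-K)}{L}\,N^{-\gamma(1+\alpha)/2}
\qquad\text{and}\qquad
(\beta^{\alpha_2}+S)\frac{L-\beta}{L}\,N^{-\gamma(\alpha_1\wedge\alpha_2)/2}.
\end{equation}
Here $\alpha,\alpha_1,\alpha_2$ are margin exponents and $S$ bounds the expected number of relevant labels.
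That work conjectured that a factor $K/L$ is attainable in the first bound, and left the optimality of the second open.

The first problem amounts to maximizing precision at $K$.
\citet{Wydmuch18} bounded its regret by the largest estimation error over the labels, without a margin condition.
The closest later work is that of \citet{Busa22}, who proved upper and lower regret bounds under low noise and label sparsity.
They treat nearest neighbor rules in a smoothness model and surrogate risk minimization in a parametric model, whereas we allow an arbitrary regression estimator, as in \eqref{eq:old}.
For related constraints in multi-class problems, see \citet{Chzhen21}.

For the second problem, \citet{Fisch22} and \citet{Lin23} developed conformal methods that limit false positives.
Their guarantees are distribution-free, but hold on average over the features.
For the constraint conditional on the features, we know of no improvement of \eqref{eq:old} and of no matching lower bound.

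In this work we determine the optimal rates in both problems.
For the first, we replace the factor $K(L-K)/L$ by $\frac mL\log^{\gamma(1+\alpha)/2}(eL/m)$, where $m=K\wedge(L-K)$, and show that this is optimal for all $K$, $L$ and $N$.
The ordinary plug-in rule can lose a further power of the logarithm when $\gamma<1$.
We also correct the treatment of ties in the earlier statement.

For the second problem, we give a rule that ranks the labels on one half of the sample and decides on the other half where to stop.
It improves the second bound in \eqref{eq:old} in three ways: $\alpha_1$ becomes $1+\alpha_1$, the factor $(L-\beta)/L$ becomes $1/L$ up to a logarithm, and the budget $\beta$ is met exactly, with a prescribed probability.
The bound has three terms, each of which is necessary.
Label sparsity removes one of them.

Several of our tools are borrowed.
The passage from deviation bounds to fast rates follows \citet{AT07}.
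We amplify confidence by medians over blocks, which \citet{BG23} used in non-parametric regression, and by the intersection of confidence intervals of \citet[Theorem~4.2]{DLLO16}.
Tightened constraints and sample splitting are familiar from Neyman--Pearson classification \citep{RT11,Tong13}.
The lower bounds combine the methods of Assouad and Fano \citep[Chapter~2]{Tsybakov09}.

Section~\ref{sec:frame} sets up the problem.
Sections~\ref{sec:top} and~\ref{sec:fp} treat the two constraints, and Section~\ref{sec:disc} discusses the scope of the results.
Proofs are in the Appendix.

\section{Framework and notation}\label{sec:frame}

Let $(X,Y)\sim\PP$ take values in $\mathbb R^D\times\{0,1\}^L$, and put $\eta^l(x)=\PP(Y^l=1\mid X=x)$ for $l\in[L]=\{1,\dots,L\}$.
We identify the prediction $f(x)$ of a classifier with a subset of $[L]$.
For $T\subset[L]$, the expected numbers of true and false positives at $x$ are
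\[
\eta(T)=\sum_{l\in T}\eta^l(x),\qquad \fp(T)=|T|-\eta(T).
\]
The dependence on $x$ is usually omitted.
Let $\sigma$ order the labels so that $\eta^{\sigma_1}\ge\dots\ge\eta^{\sigma_L}$, and let $O_k=\{\sigma_1,\dots,\sigma_k\}$.
For an estimator $\hat\eta$, the set $T_k$ of its $k$ leading labels is defined in the same way.
Ties are broken by index, and $O_0=T_0=\emptyset$.

The risk is $\cR(f)=\frac1L\sum_l\PP(l\notin f(X),Y^l=1)$.
In both problems its constrained minimizer $f^*$ maximizes $\eta(f(x))$ at each $x$.
We measure performance by
\[
\cE(f)=\frac1L\,\EE_X\big(\eta(f^*(X))-\eta(f(X))\big)_+ .
\]
Always $\cR(f)-\cR(f^*)\le\cE(f)$, with equality when $f$ meets the constraint.
The positive part prevents a rule from earning credit by violating the constraint.

We observe $N$ independent copies of $(X,Y)$.
The symbols $\PP^N$ and $\EE$ refer to this sample.
We are given estimators $\bar\eta_n$, one for each sample size $n$, with the following property.

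\begin{assumption}[Constant confidence]\label{ass:est}
For known $c_0\ge1$ and $\gamma\in(0,1]$, for all $n\ge1$, all $l\in[L]$ and $\PP_X$-almost every $x$,
\[
\PP^n\big\{|\bar\eta_n^l(x)-\eta^l(x)|>c_0n^{-\gamma/2}\big\}\le1/4 .
\]
\end{assumption}

A pointwise mean squared error of order $n^{-\gamma}$ suffices.
So does the exponential bound of \citet[Assumption~2.1]{Chzhen19} with $\gamma\le1$, which reads
\begin{equation}\label{eq:exp}
\PP^n\big\{|\bar\eta_n^l(x)-\eta^l(x)|\ge\delta\big\}\le C_1\exp(-C_2n^\gamma\delta^2)\qquad\text{for all } n\ge1,\ \delta>0 .
\end{equation}
The errors of different labels may be arbitrarily dependent.
We write
\[
r(t)=(t/N)^{\gamma/2},\qquad \Lambda_m=\log(eL/m).
\]
The positive constants $C$ and $c$ depend only on the margin exponents and on $c_0$, or on $C_1,C_2$ when \eqref{eq:exp} is assumed.

\begin{lemma}[Amplified estimator]\label{lem:amp}
Under Assumption~\ref{ass:est} one can construct, from $(\bar\eta_n)$, $c_0$, $\gamma$ and the sample, a $[0,1]^L$-valued estimator $\hat\eta$ such that for all $l$, almost every $x$ and all $t\ge1$,
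\[
\PP^N\big\{|\hat\eta^l(x)-\eta^l(x)|>16c_0\,r(t)\big\}\le e^{-t}.
\]
\end{lemma}

Our lower bounds hold even under the stronger condition \eqref{eq:exp}.
We call a family $\cP$ of distributions \emph{$\gamma$-estimable} if a single sequence $(\bar\eta_n)_{n\ge1}$ satisfies \eqref{eq:exp} with $C_1=2$ and $C_2=1/64$ under every $\PP\in\cP$.
Assumption~\ref{ass:est} then holds on $\cP$ with $c_0=12$.

Finally, the margin at rank $k$ is the smallest positive difference across that rank:
\[
\Delta_k(x)=\min\{\eta^{\sigma_i}-\eta^{\sigma_j}:\ i\le k<j,\ \eta^{\sigma_i}>\eta^{\sigma_j}\},\qquad\min\emptyset=\infty .
\]
It equals $\eta^{\sigma_k}-\eta^{\sigma_{k+1}}$ whenever this difference is positive.

\section{Control over sparsity}\label{sec:top}

Fix $1\le K<L$ and let $m=K\wedge(L-K)$.
In this section classifiers must satisfy $|f(x)|\le K$ for all $x$.
The oracle is $f^*=O_K$ and the plug-in rule is $\hat f=T_K$.

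\begin{assumption}[Top-$K$ margin]\label{ass:top}
For some $A,\alpha>0$ and all $\delta>0$, $\PP_X\{\Delta_K(X)\le\delta\}\le A\delta^\alpha$.
\end{assumption}

\begin{remark}
\citet[Assumption~3.3]{Chzhen19} bounds $\PP_X\{0<\eta^{\sigma_K}-\eta^{\sigma_{K+1}}\le\delta\}$ instead.
The two conditions agree when there is no tie at rank $K$, and with ties some change is needed.
Take $K=1$, $X$ uniform on $[0,1]$, $\eta(x)=\frac12(1,1,1-x)$ and $\bar\eta_n=\eta+\frac12(0,0,n^{-\gamma/2})$.
Then \eqref{eq:exp} holds, and the earlier condition holds for every $\alpha$.
But the plug-in rule has excess risk $N^{-\gamma}/12$, which contradicts the first bound in \eqref{eq:old} for $\alpha>1$.
\end{remark}

\begin{theorem}\label{thm:top}
Let Assumption~\ref{ass:top} hold.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:est}, the plug-in rule based on the amplified estimator satisfies
\[
\EE\cR(\hat f)-\cR(f^*)\le CA\,\frac mL\Big(\frac{\log(eL/m)}{N}\Big)^{\gamma(1+\alpha)/2}.
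\]
\item[(ii)] Under \eqref{eq:exp}, with any $\gamma>0$, the plug-in rule based on $\bar\eta_N$ itself satisfies
\[
\EE\cR(\hat f)-\cR(f^*)\le CA\,\frac mL\Big(\frac{\log(eL/m)}{N^\gamma}\Big)^{(1+\alpha)/2}.
\]
\end{enumerate}
\end{theorem}

The proof rests on the pointwise inequality
\[
\eta(O_K)-\eta(T_K)\le2\sum_{l=1}^L\big(|\hat\eta^l-\eta^l|-\Delta_K/4\big)_+ ,
\]
which replaces the sum over $K(L-K)$ pairs used by \citet{Chzhen19}.
The excess risk of a plug-in rule is also trivially at most $m/L$.
Together with this bound, part (i) cannot be improved by any method.

\begin{theorem}\label{thm:toplow}
Let $\gamma\in(0,1]$, $\alpha>0$, $1\le K<L$ and $N\ge1$.
There is a finite $\gamma$-estimable family $\cP$, with $X$ uniform on $[0,1)$ and Assumption~\ref{ass:top} satisfied for $A=4^\alpha$, such that every rule $\hat f$ predicting at most $K$ labels has
\[
\max_{\PP\in\cP}\big(\EE\cR(\hat f)-\cR(f^*)\big)\ge c\,\frac mL\Big(1\wedge\frac{\log(eL/m)}{N}\Big)^{\gamma(1+\alpha)/2}.
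\]
\end{theorem}

\begin{remark}
Part (ii) of Theorem~\ref{thm:top} is also sharp for the rule it concerns, when $\gamma\le1$.
Apply Theorem~\ref{thm:toplow} with exponent $1$ and sample size $\lceil N^\gamma\rceil$, and let the estimator of that family use only the first $\lceil n^\gamma\rceil$ of $n$ observations.
It satisfies \eqref{eq:exp} with exponent $\gamma$, and its plug-in rule has maximal excess risk at least $c\frac mL(1\wedge\Lambda_mN^{-\gamma})^{(1+\alpha)/2}$.
\end{remark}

\section{Control over false positives}\label{sec:fp}

Fix $\beta\in[L]$.
The constraint is now $\fp(f(x))\le\beta$ for almost every $x$, and we call a set $T$ \emph{feasible} at $x$ if $\fp(T)\le\beta$.
Put
\[
K(x)=\max\{k:\fp(O_k)\le\beta\},\qquad s(x)=\beta-\fp(O_{K(x)}),\qquad\Delta(x)=\Delta_{K(x)}(x).
\]
Among sets of size $k$, the set $O_k$ minimizes $\fp$ and maximizes $\eta$.
Hence feasible sets have at most $K(x)$ elements, and the oracle is $f^*(x)=O_{K(x)}$, as in \citet[Lemma~4.2]{Chzhen19}.
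The slack $s(x)$ is the budget that the oracle leaves unused.

\begin{assumption}[Size]\label{ass:size}
For some $\kappa\in[L]$, $K(X)\le\kappa$ almost surely.
\end{assumption}

\begin{assumption}[Local and global margins]\label{ass:marg}
For some $A,\alpha_1,\alpha_2>0$ and all $\delta>0$,
\[
\PP_X\{\Delta(X)\le\delta\}\le A\delta^{\alpha_1},\qquad \PP_X\{s(X)\le\delta\}\le A\delta^{\alpha_2}.
\]
\end{assumption}

\begin{assumption}[Sparsity]\label{ass:sparse}
Almost surely $\sum_{l}\eta^l(X)\le\kappa$.
\end{assumption}

\begin{remark}\label{rem:compare}
All three follow from Assumptions~4.6--4.8 of \citet{Chzhen19}.
Those assumptions include $\sum_l\eta^l\le S$ and, for each $k$,
\[
\PP_X\{\eta^{\sigma_k}-\eta^{\sigma_{k+1}}\le\delta,\,K(X)=k\}\le C_0\delta^{\alpha_1},\qquad
\PP_X\{s(X)\le k\delta,\,K(X)=k\}\le(\beta\delta)^{\alpha_2}.
\]
Since $\beta\le K=\fp(O_K)+\eta(O_K)\le\beta+S$, summing over $k$ gives our assumptions with $\kappa=(\beta+S)\wedge L$ and $A=(S+1)(C_0\vee1)$.
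\end{remark}

The constraint depends on the unknown distribution.
We ask that it hold with high probability at each point.

\begin{definition}
A rule $\hat f$ is \emph{$\rho$-valid} under $\PP$ if $\PP^N\{\fp(\hat f(x))>\beta\}\le\rho$ for $\PP_X$-almost every $x$.
\end{definition}

Let $N\ge2$ and $0<\rho\le1/8$, and set
\[
u=\Big(\frac{\log(eL/\kappa)}N\Big)^{\gamma/2},\qquad v=\Big(\frac{\log(1/\rho)}N\Big)^{\gamma/2}.
\]
Compute amplified estimators $\hat\eta$ and $\check\eta$ on two disjoint subsamples of size $\lfloor N/2\rfloor$.
With $T_k$ defined from $\hat\eta$, our rule is
\begin{equation}\label{eq:rule}
\hat f(x)=T_{\hat K},\qquad
\hat K=\max\Big\{0\le k\le L:\ \sum_{l\in T_k}\big(1-\check\eta^l(x)+64c_0v\big)\le\beta\Big\}.
\end{equation}
It does not use $\kappa$ or the margin parameters.
Its risk involves three quantities:
\[
\Psi_1=\kappa u^{1+\alpha_1},\qquad\Psi_2=(\kappa v)^{\alpha_2},\qquad\Psi_3=u^{\alpha_1}\wedge(\kappa u)^{\alpha_2}.
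\]

\begin{theorem}\label{thm:fp}
Under Assumption~\ref{ass:est}, the rule \eqref{eq:rule} is $\rho$-valid.
If Assumptions~\ref{ass:size} and~\ref{ass:marg} also hold, then, with $\omega=1+\kappa^2(u+v)/\beta$,
\[
\EE\cR(\hat f)-\cR(f^*)\le\EE\cE(\hat f)\le\frac{CA\,\omega^2}{L}\,(\Psi_1+\Psi_2+\Psi_3).
\]
If Assumption~\ref{ass:sparse} holds as well, the term $\Psi_3$ can be deleted.
\end{theorem}

The factor $\omega$ is at most $2$ once $\kappa^2(u+v)\le\beta$.
In this range, under the assumptions of \citet[Theorem~4.9]{Chzhen19} and for fixed $\beta$ and $S$, the bound has order
\[
\frac1L\Big[\Big(\frac{\log(eL)}N\Big)^{\gamma(1+\alpha_1)/2}+\Big(\frac{\log(1/\rho)}N\Big)^{\gamma\alpha_2/2}\Big],
\]
where \eqref{eq:old} gives $N^{-\gamma(\alpha_1\wedge\alpha_2)/2}$.
The constant hidden here is polynomial in $\beta+S$, with a higher power of $S$ than in \eqref{eq:old}.

The term $\Psi_1$ is the direct cost of ranking errors, and $\Psi_2$ is the cost of certifying feasibility.
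The term $\Psi_3$ comes from their interaction: a slightly wrong ranking can use up the slack, and a whole label must then be dropped.
Each of these costs is unavoidable.

\begin{theorem}\label{thm:fplow}
Let $\gamma\in(0,1]$, $\alpha_1,\alpha_2>0$, $0<\rho\le1/8$ and $2\beta\le\kappa\le L/3$.
Let $N$ be so large that $8\kappa^2(u+v)\le\beta$ and $u^{\alpha_1}\le(\beta/\kappa)^{\alpha_2}$.
Put $A=8^{\alpha_1\vee\alpha_2}$.
\begin{enumerate}
\item[(i)] There is a finite $\gamma$-estimable family $\cP$ satisfying Assumptions~\ref{ass:size} and~\ref{ass:marg}, with $X$ uniform on $[0,1)$, such that every rule that is $\rho$-valid on $\cP$ has
\[
\max_{\PP\in\cP}\EE\cE(\hat f)\ge\frac cL(\Psi_1+\Psi_2+\Psi_3).
\]
\item[(ii)] If also $\beta\ge2$ and $u\Lambda_\kappa\le1$, there is a finite $\gamma$-estimable family $\cP$ satisfying Assumptions~\ref{ass:size}--\ref{ass:sparse} such that every rule that is $\rho$-valid on $\cP$ has
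\[
\max_{\PP\in\cP}\EE\cE(\hat f)\ge\frac cL\Big(\frac\beta\kappa\Psi_1+\Psi_2\Big).
\]
\end{enumerate}
\end{theorem}

\citet{Chzhen19} only required the budget to be met asymptotically.
The next result shows that the rule studied there already has the improved exponent.
It also shows that, under this weaker requirement, the global margin condition can be dropped.

\begin{proposition}\label{prop:relax}
Let Assumption~\ref{ass:size} hold.
\begin{enumerate}
\item[(i)] Assume \eqref{eq:exp}, with any $\gamma>0$, and Assumption~\ref{ass:marg}.
Take $\hat\eta=\bar\eta_N$ and let $\hat f$ be the largest $T_k$ with $\sum_{l\in T_k}(1-\hat\eta^l)\le\beta$. Then
\[
\EE\cE(\hat f)\le\frac{CA}L\Big[\kappa\Big(\frac{\Lambda_\kappa}{N^\gamma}\Big)^{(1+\alpha_1)/2}
+\Big(1+\frac{\kappa^2}{\beta N^{\gamma/2}}\Big)\Big(\frac\kappa{N^{\gamma/2}}\Big)^{\alpha_2}\Big].
\]
\item[(ii)] Let Assumption~\ref{ass:est} and only the first inequality of Assumption~\ref{ass:marg} hold.
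Take the amplified estimator $\hat\eta$ on the full sample, and let $\hat f$ be the largest $T_k$ with $k\le\kappa$ and $\sum_{l\in T_k}(1-\hat\eta^l)\le\beta+32c_0\kappa v$.
Then $\EE\cE(\hat f)\le(CA\Psi_1+\kappa\rho)/L$.
Moreover, for almost every $x$, we have $\fp(\hat f(x))\le\beta+80c_0\kappa(u+v)$ with probability at least $1-\rho$.
\end{enumerate}
\end{proposition}

With $\rho=N^{-(1+\alpha_1)}/8$, part (ii) gives the rate $N^{-\gamma(1+\alpha_1)/2}$ with an overshoot of order $\kappa(\log(LN)/N)^{\gamma/2}$.

\section{Discussion and conclusions}\label{sec:disc}

The two margin conditions play different roles.
Confusing two nearly tied labels costs only their difference, which explains the exponent $1+\alpha_1$.
Misjudging a small slack costs a whole label, so the exponent $\alpha_2$ gains nothing.
The slower rate that \citet{Chzhen19} expected to be optimal is therefore optimal in $\alpha_2$, but not in $\alpha_1$.

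Our lower bounds identify the best rates that follow from the stated assumptions.
A particular regression model may allow better ones.
Validity is pointwise in $x$, as is Assumption~\ref{ass:est}, and we do not claim feasibility at all points simultaneously.
Theorem~\ref{thm:fplow} does not cover small samples or $\kappa<2\beta$.
Under sparsity, our bounds match when $\kappa/\beta$ is bounded, and otherwise differ by that factor in the first term.
The sparse family used for that term has an unknown feature distribution, and we do not know whether its logarithm of $L$ is needed when $\PP_X$ is known.

\appendix
\section{Technical lemmas}

\subsection*{Deviation bounds}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
Fix $x$ and $l$, and let $J=\lfloor\log_2N\rfloor$.
For $0\le j\le J$, take $2^j$ disjoint blocks of size $\lfloor N/2^j\rfloor\ge N/2^{j+1}$ and evaluate the given estimator on each.
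Let $I_j$ be the closed interval of radius $e_j=c_0(2^{j+1}/N)^{\gamma/2}$ around the median of these values.
If $\eta^l\notin I_j$, at least half of the blocks err by more than $e_j$.
By Hoeffding's inequality this has probability at most $\exp(-2^j/8)$.

Take the smallest $j$ for which $I_j\cap\dots\cap I_J\neq\emptyset$.
Define $\hat\eta^l(x)$ as the midpoint of this intersection, projected on $[0,1]$.

Given $t\ge1$, choose $j$ with $16t\le2^j<32t$.
If $j>J$, then $N<32t$, so $16c_0r(t)>1$ and there is nothing to prove.
Otherwise $\eta^l\in I_j\cap\dots\cap I_J$ except with probability at most $\sum_{k\ge1}e^{-2tk}\le e^{-t}$.
On that event the midpoint lies in $I_j$, so $|\hat\eta^l-\eta^l|\le2e_j\le16c_0r(t)$.
\end{proof}

For $w>0$ and $\lambda\ge1$, call an estimator \emph{$(w,\lambda)$-accurate} if, for almost every $x$, its errors $\xi_l=|\hat\eta^l(x)-\eta^l(x)|$ satisfy
\[
\PP^N\{\xi_l>wz\}\le e^{-\lambda z}\qquad\text{for all } l\in[L],\ z\ge1 .
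\]
Since $r(\lambda z)\le zr(\lambda)$, the amplified estimator is $(16c_0r(\lambda),\lambda)$-accurate for every $\lambda\ge1$.
Under \eqref{eq:exp}, $\bar\eta_N$ is $(C\sqrt{\lambda/N^\gamma},\lambda)$-accurate for every $\lambda\ge1$, with $C^2=(1+\log(C_1\vee1))/C_2$.

For a $(w,\lambda)$-accurate estimator and $z\ge1$, integration of the tail gives
\begin{equation}\label{eq:plus}
\EE(\xi_l-wz)_+\le we^{-\lambda z}/\lambda .
\end{equation}
If $J$ is a deterministic set of at most $k$ labels, then $\sum_{l\in J}\xi_l\le kwz+\sum_{l\in J}(\xi_l-wz)_+$.
Markov's inequality therefore yields
\begin{equation}\label{eq:fixed}
\PP^N\Big\{\sum_{l\in J}\xi_l>2kwz\Big\}\le e^{-\lambda z}.
\end{equation}

\begin{lemma}[Ranking errors]\label{lem:rank}
Let $m\in[L]$ and let $\hat\eta$ be $(w,\Lambda_m)$-accurate.
Put $R_k=\eta(O_k)-\eta(T_k)$ and $H=\max_{|J|\le2m}\sum_{l\in J}\xi_l$.
For almost every $x$ and every $k$ with $k\wedge(L-k)\le m$:
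\begin{enumerate}
\item[(a)] $0\le R_k\le H$, and $\PP^N\{H>3mwz\}\le e^{-z}$ for $z\ge1$;
\item[(b)] $\EE R_k\le2mw\,e^{-\Delta_k/(4w)}/\Lambda_m$ if $\Delta_k\ge4w$;
\item[(c)] $\EE R_k\le9mw\,e^{-\Delta_k/(4w)}$ in all cases.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q(y)=\sum_l(\xi_l-y)_+$.
For $z\ge1$ we have $Le^{-\Lambda_mz}=(m/e)e^{-\Lambda_m(z-1)}\le me^{-z}$.
Thus \eqref{eq:plus} gives
\begin{equation}\label{eq:Q}
\EE Q(wz)\le mwe^{-z}/\Lambda_m .
\end{equation}
Match the labels $i\in O_k\setminus T_k$ bijectively with the labels $j\in T_k\setminus O_k$.
There are at most $m$ pairs, and $R_k$ is the sum of their differences $\eta^i-\eta^j\ge0$.
Since $\hat\eta^j\ge\hat\eta^i$, each difference is at most $\xi_i+\xi_j$.
Hence $R_k\le H$.
Also $H\le2mwz+Q(wz)$, so \eqref{eq:Q} proves (a) and shows that $\EE H\le3mw$.

A non-zero difference is at least $\Delta_k$, and so satisfies
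\[
\eta^i-\eta^j\le2(\eta^i-\eta^j)-\Delta_k\le2(\xi_i-\Delta_k/4)+2(\xi_j-\Delta_k/4).
\]
The pairs are disjoint, so $R_k\le2Q(\Delta_k/4)$, and \eqref{eq:Q} gives (b).
Part (c) follows from (b) if $\Delta_k\ge4w$, and from $\EE H\le3mw$ otherwise.
\end{proof}

\begin{lemma}[Integration]\label{lem:int}
If $\theta(X)\in[0,\infty]$ and $\PP_X\{\theta\le z\}\le bz^\alpha$ for all $z\ge1$, then $\EE_Xe^{-\theta/16}\le Cb$, where $C$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
We have $\EE_Xe^{-\theta/16}\le\sum_{j\ge1}e^{-(j-1)/16}\PP_X\{\theta\le j\}\le b\sum_{j\ge1}j^\alpha e^{-(j-1)/16}$.
\end{proof}

\subsection*{Models for the lower bounds}

Cut $[0,1)$ into $M$ equal cells $I_1,\dots,I_M$.
The leftmost fraction $q$ of each cell is its \emph{hard part}, and the rest is its \emph{easy part}.
Fix an amplitude $a\in(0,1/16]$ and a set $\cA\subset[L]$ of \emph{active} labels.
The only unknown is a vector $B=(B_1,\dots,B_M)$ of subsets of $\cA$.
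We use two models for the distribution $\PP_B$.

\medskip\noindent\emph{Model U.}
Let $8a\le\nu\le1/2$ and $M=\lceil a^{2-2/\gamma}/\nu\rceil$.
The feature $X$ is uniform, and on $I_j$
\[
\eta^l(x)=g^l(x)\pm a\one\{l\in B_j\}.
\]
The sign is fixed, and is $+$ unless stated otherwise.
The known function $g$ satisfies $g^l\wedge(1-g^l)\in[\nu/4,2\nu]$ for $l\in\cA$.
The labels are independent given $X$.
In a variant, the active labels are instead copies of a single label and $B_j\in\{\emptyset,\cA\}$.

\medskip\noindent\emph{Model V.}
Let $M=\lceil a^{-2/\gamma}\rceil$ and $q\le1/2$, and let $d\ge2$ satisfy $a\log(d+1)\le1$.
The feature is $X=(U,V)$, with $U$ uniform on $[0,1)$ and $V\in\{0,1\}^{\cA}$; this pair can be coded by one real number.
Cells and parts refer to $U$.
On the left half of $I_j$ we set $V=0$.
On the right half, the $V^l$ are independent Bernoulli variables with means $\frac12+\frac14\one\{l\in B_j\}$.
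The labels are independent given $X$.
For $l\in\cA$, we set $\eta^l=a/d+a\one\{l\in B_j\}$ on the hard part of $I_j$, and $\eta^l=0$ on the easy part.
The other $\eta^l$ are known functions of $U$.

\medskip
We write $\kl(p,p')$ for the Kullback--Leibler divergence between Bernoulli laws.

\begin{lemma}\label{lem:model}
In both models the family $\{\PP_B\}$ is $\gamma$-estimable.
If $B'$ is obtained by deleting one label from one $B_j$, or by emptying one $B_j$ in the variant, then $\KL(\PP_B^N,\PP_{B'}^N)\le16Na^{2/\gamma}$.
\end{lemma}

\begin{proof}
It suffices to estimate $\vartheta=a\one\{l\in B_j\}$ for each $j$ and each $l\in\cA$.

In Model U, let $\zeta=\pm\one\{X\in I_j\}(Y^l-g^l(X))$.
It has mean $\vartheta/M$ and second moment at most $(2\nu+a+a^2)/M\le3\nu/M$, and it deviates from its mean by at most $2$.
Let $\hat\vartheta$ be $M$ times its empirical mean, projected on $[0,a]$.
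For $\delta\le a$, Bernstein's inequality bounds $\PP^n\{|\hat\vartheta-\vartheta|\ge\delta\}$ by $2\exp(-n\delta^2/(8M\nu))$, and $M\nu\le2a^{2-2/\gamma}$.

In Model V, let $\zeta=V^l-\frac12$ on the right half of $I_j$, and $\zeta=0$ elsewhere.
It has mean $\vartheta/(8aM)$ and second moment $1/(8M)$, and it deviates from its mean by at most $1$.
Let $\hat\vartheta$ be $8aM$ times its empirical mean, projected on $[0,a]$.
Bernstein's inequality now gives $2\exp(-3n\delta^2/(64a^2M))$ for $\delta\le a$, and $a^2M\le2a^{2-2/\gamma}$.

In both cases the error is at most $a$, and for $\delta\le a$
\[
\PP^n\{|\hat\vartheta-\vartheta|\ge\delta\}\le2\exp(-na^{2/\gamma-2}\delta^2/64).
\]
If $n\ge a^{-2/\gamma}$, then $na^{2/\gamma-2}\ge n^\gamma$ and \eqref{eq:exp} follows.
If $n<a^{-2/\gamma}$, then $2\exp(-n^\gamma\delta^2/64)\ge1$ for $\delta\le a$, so \eqref{eq:exp} holds trivially.

We turn to the divergence.
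In Model U, active labels have $\eta^l(1-\eta^l)\ge\nu/16$.
As $\kl(p,p')\le(p-p')^2/(p'(1-p'))$, one observation contributes at most $16a^2/(M\nu)\le16a^{2/\gamma}$.
In Model V it contributes at most
\[
\frac{\kl(3/4,1/2)+\kl(a+a/d,a/d)}M\le\frac{1+2a\log(d+1)}M\le3a^{2/\gamma}.\qedhere
\]
\end{proof}

We shall use the amplitudes $a(t)=(t/(500N))^{\gamma/2}$.
They satisfy
\begin{equation}\label{eq:a}
r(t)/23\le a(t)\le r(t),\qquad16Na(t)^{2/\gamma}<t/24 .
\end{equation}
We also need
\begin{equation}\label{eq:kl}
\kl(3/4,y)\ge\tfrac16\log(1/y)\qquad\text{for }y=1/2\text{ and for }0<y\le1/3 .
\end{equation}
Indeed, $\kl(3/4,1/2)>0.13$, and in general $\kl(3/4,y)\ge\frac34\log(1/y)-0.57$.

\begin{lemma}[Hidden labels]\label{lem:fano}
Let $\cA$ be the union of $k$ disjoint groups $\cA_1,\dots,\cA_k$ of size $d\ge2$.
Draw each $B_j$ by choosing one label uniformly from each group, independently over groups and cells.
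Suppose that $a\le a(t)$ for some $t\le\log(e(d+2))$.
Then, for every $j$ and every set $T'$ of size at most $k$ computed from the sample, $\EE|T'\cap B_j|\le3k/4$, where the expectation includes $B$.
\end{lemma}

\begin{proof}
Let $b_i$ be the element of $B_j\cap\cA_i$, and let $\mathcal I_i$ be its mutual information with the sample.
The other choices are independent of $b_i$, so conditioning on them does not decrease this information.
Given those choices, the law of the sample with $b_i$ deleted does not depend on $b_i$, and the information is at most the average divergence to that law.
By Lemma~\ref{lem:model}, \eqref{eq:a} and $e(d+2)\le d^4$, we get $\mathcal I_i<t/24\le\frac16\log d$.

Let $p_i$ be the probability of $\{b_i\in T'\}$.
Under the product of the marginal laws of $b_i$ and the sample, this event has probability $p_i'=\EE|T'\cap\cA_i|/d$.
Data processing gives $\kl(p_i,p_i')\le\mathcal I_i$.
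By convexity, the averages over $i$ satisfy $\kl(\bar p,\bar p')<\frac16\log d$.
Since $\bar p'\le1/d$, inequality \eqref{eq:kl} forces $\bar p\le3/4$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:top} and~\ref{thm:toplow}}

\begin{proof}[Proof of Theorem~\ref{thm:top}]
The estimator is $(w,\Lambda_m)$-accurate, with $w=16c_0r(\Lambda_m)$ in (i) and $w=C\sqrt{\Lambda_m/N^\gamma}$ in (ii).
By Lemma~\ref{lem:rank}(c), and Lemma~\ref{lem:int} with $\theta=\Delta_K/w$,
\[
L\big(\EE\cR(\hat f)-\cR(f^*)\big)=\EE_X\EE R_K\le9mw\,\EE_Xe^{-\Delta_K/(4w)}\le CAmw^{1+\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:toplow}]
Use Model U with $\nu=1/2$, $a=a(\Lambda_m)\wedge\frac1{16}$ and $q=a^\alpha$.
Take $m$ groups of size $d=\lfloor L/m\rfloor\ge2$, and draw $B$ as in Lemma~\ref{lem:fano}.
That lemma applies because $\Lambda_m\le\log(e(d+1))$.
The sign is $+$ if $K\le L/2$ and $-$ otherwise.
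On hard parts let all $g^l=1/2$.
On easy parts let $g^l=3/4$ for $l\le K$ and $g^l=1/4$ for $l>K$.
Then $\Delta_K=a$ on hard parts and $\Delta_K\ge1/4$ on easy parts, so Assumption~\ref{ass:top} holds with $A=4^\alpha$.

Adding labels does not increase the risk, so we may assume $|\hat f(x)|=K$.
Fix $x$ in the hard part of $I_j$.
Let $T'=\hat f(x)$ if $K\le L/2$, and $T'=[L]\setminus\hat f(x)$ otherwise.
Then $|T'|=m$ and
\[
\eta(O_K)-\eta(\hat f(x))=a\,(m-|T'\cap B_j|).
\]
By Lemma~\ref{lem:fano} this has mean at least $am/4$.
The excess risk, averaged over $B$, is therefore at least $ma^{1+\alpha}/(4L)$.
We conclude by \eqref{eq:a}.
\end{proof}

\section{Proofs of Theorem~\ref{thm:fp} and Proposition~\ref{prop:relax}}

From now on $G=\eta(f^*(x))-\eta(\hat f(x))$, so that $L\,\EE\cE(\hat f)=\EE_X\EE G_+$.

\begin{proof}[Proof of Theorem~\ref{thm:fp}]
Put $\Lambda=\Lambda_\kappa$, $\lambda=\log(1/\rho)$, $\bar u=32c_0u$ and $\bar v=32c_0v$.
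Since $\lfloor N/2\rfloor\ge N/4$, both estimators are $(\bar u,\Lambda)$-accurate and $(\bar v,\lambda)$-accurate.
Fix $x$ outside a null set, and let $\check\xi_l=|\check\eta^l-\eta^l|$.

\medskip\noindent\emph{Step 1: validity.}
Condition on the first subsample.
If every $T_k$ is feasible, there is nothing to prove.
Otherwise let $T_k$ be the first infeasible one.
The rule violates the constraint only if $\hat K\ge k$.
The summands in \eqref{eq:rule} are positive, so in that case
\[
\sum_{l\in T_k}(1-\check\eta^l)+2k\bar v\le\beta<\fp(T_k).
\]
Thus $\sum_{l\in T_k}\check\xi_l>2k\bar v$.
By independence and \eqref{eq:fixed}, this has probability at most $\rho$.

\medskip\noindent\emph{Step 2: a deterministic bound.}
Write $K=K(x)$, $R=R_K$ and $p=\eta^{\sigma_K}$.
Take $H$ from Lemma~\ref{lem:rank} with $m=\kappa$, and set
\[
Z=\sum_{l\in T_K}(\check\xi_l+2\bar v),\qquad W=H+Z,\qquad\Gamma=1+\kappa W/\beta,\qquad E=\{R+Z>s\}.
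\]
We claim that
\begin{equation}\label{eq:det}
G_+\le R+\big(1\wedge(p+W)\big)\,\Gamma\,\one_E .
\end{equation}
If $\hat K\ge K$, then $G\le R$.
Suppose $\hat K<K$.
Then $T_K$ fails the test in \eqref{eq:rule}, so $\beta<\fp(T_K)+Z=\beta-s+R+Z$, and $E$ holds.
The set $T_j$ with $j=\hat K+1\le K$ also fails the test, so
\begin{equation}\label{eq:fail}
\beta<\fp(T_j)+Z=\fp(O_j)+R_j+Z\le\fp(O_j)+W .
\end{equation}
The numbers $1-\eta^{\sigma_i}$ are non-decreasing in $i$, hence $\fp(O_j)\le j\beta/K$.
With \eqref{eq:fail} this gives $K-\hat K\le\Gamma$, and so $G\le R+\Gamma$.
This proves \eqref{eq:det} when $p+W>1$.

Now suppose $p+W\le1$.
If $j<K$, then $\fp(O_j)\le\beta-(1-p)$, which contradicts \eqref{eq:fail}.
Thus $\hat K=K-1$ and $G=p+R_{K-1}\le p+W$, which completes the proof of \eqref{eq:det}.

\medskip\noindent\emph{Step 3: the probability of $E$.}
By \eqref{eq:fixed}, applied conditionally on the first subsample,
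\begin{equation}\label{eq:Z}
\PP^N\{Z>4\kappa\bar vz\}\le e^{-z}\qquad(z\ge1).
\end{equation}
Together with Lemma~\ref{lem:rank}(a), this bounds the norms in $L^4(\PP^N)$:
\[
\|W\|_4\le C\kappa(u+v),\qquad\|\Gamma\|_4\le C\omega .
\]
Define
\[
\theta=\frac\Delta{\bar u}\vee\frac s{\kappa\bar u},\qquad\varphi=\frac s{\kappa\bar v}.
\]
We show that
\begin{equation}\label{eq:E}
\PP^N(E)\le4e^{-\theta/8}+4e^{-\varphi/8}.
\end{equation}
We may assume $\theta,\varphi>8$.
By \eqref{eq:Z}, $\PP^N\{Z>s/2\}\le e^{-\varphi/8}$.
If $\theta=s/(\kappa\bar u)$, Lemma~\ref{lem:rank}(a) gives $\PP^N\{R>s/2\}\le e^{-\theta/8}$.
If $\theta=\Delta/\bar u$, Markov's inequality and Lemma~\ref{lem:rank}(b) give
\[
\PP^N\{R>s/2\}\le\frac{4\kappa\bar u}{\Lambda s}e^{-\theta/4}=\frac4\varphi\cdot\frac{u}{\Lambda v}\,e^{-\theta/4}\le e^{-\theta/8},
\]
because $u/v=(\Lambda/\lambda)^{\gamma/2}\le\Lambda$.
This proves \eqref{eq:E}.

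\medskip\noindent\emph{Step 4: integration.}
By \eqref{eq:det}, \eqref{eq:E}, Lemma~\ref{lem:rank}(c) and the Cauchy--Schwarz inequality,
\[
\EE G_+\le9\kappa\bar ue^{-\Delta/(4\bar u)}+C\omega\big(e^{-\varphi/16}+e^{-\theta/16}\big).
\]
The event $\{\theta\le z\}$ requires both $\Delta\le\bar uz$ and $s\le\kappa\bar uz$.
For $z\ge1$ its probability is thus at most $CA\Psi_3z^{\alpha_1\vee\alpha_2}$.
Assumption~\ref{ass:marg} and Lemma~\ref{lem:int} now give
\begin{equation}\label{eq:three}
\kappa\bar u\,\EE_Xe^{-\Delta/(16\bar u)}\le CA\Psi_1,\qquad\EE_Xe^{-\varphi/16}\le CA\Psi_2,\qquad\EE_Xe^{-\theta/16}\le CA\Psi_3 .
\end{equation}
This proves the first risk bound.

\medskip\noindent\emph{Step 5: the sparse case.}
If $v\ge u$, then $\Psi_3\le\Psi_2$ and we are done.
Assume $v<u$.
Let $J_0=\{l:\eta^l\ge p/2\}$.
Then $O_K\subset J_0$, and $p|J_0|\le2\kappa$ by Assumption~\ref{ass:sparse}.
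Let $H_0$ be the largest sum of at most $2\kappa$ of the errors $\xi_l$ with $l\in J_0$.
The matching in the proof of Lemma~\ref{lem:rank} shows that $R\le H_0$ if $T_K\subset J_0$, and that $R\ge p/2$ otherwise.
In the latter case $p\le2W$.
With $E_0=\{H_0+Z>s\}$, inequality \eqref{eq:det} therefore gives
\[
G_+\le R+3W\Gamma\one_E+p\Gamma\one_{E_0}.
\]
Since $\kappa\ge\beta$, we have $\kappa(u+v)\le\omega$.
H\"older's inequality and \eqref{eq:E} yield
\[
\EE[W\Gamma\one_E]\le\|W\|_4\|\Gamma\|_4\,\PP^N(E)^{1/2}\le C\omega\kappa ue^{-\Delta/(16\bar u)}+C\omega^2e^{-\varphi/16}.
\]
Next, $H_0\le2\kappa\bar vz+\sum_{l\in J_0}(\xi_l-\bar vz)_+$.
For $z\ge1$, \eqref{eq:plus} and Markov's inequality give
\[
p\,\PP^N\{H_0>4\kappa\bar vz\}\le\frac{p|J_0|}{2\kappa}e^{-z}\le e^{-z}.
\]
Taking $z=\varphi/8$ and using \eqref{eq:Z}, we get $p\,\PP^N(E_0)\le4e^{-\varphi/8}$; this is trivial when $\varphi<8$.
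As $p\le1$,
\[
\EE[p\Gamma\one_{E_0}]\le\|\Gamma\|_2\big(p\,\PP^N(E_0)\big)^{1/2}\le C\omega e^{-\varphi/16}.
\]
Integrating over $x$ now requires only the first two bounds in \eqref{eq:three}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:relax}]
Fix $x$, write $K=K(x)$, and let $Z_0=\sum_{l\in O_K}\xi_l$.
By the definition of $T_j$, for $j\le K$,
\begin{equation}\label{eq:unsplit}
\sum_{l\in T_j}(1-\hat\eta^l)\le\frac jK\sum_{l\in O_K}(1-\hat\eta^l)\le\frac jK(\beta-s+Z_0).
\end{equation}

(i) Suppose $|\hat f(x)|<K$.
Taking $j=K$ in \eqref{eq:unsplit} gives $Z_0>s$.
Taking $j=|\hat f(x)|+1$ gives $K-j\le\kappa Z_0/\beta$.
Hence, in all cases,
\[
G_+\le R_K+(1+\kappa Z_0/\beta)\one\{Z_0>s\}.
\]
The term $R_K$ is integrated as in Theorem~\ref{thm:top}(ii), with $m=\kappa$.
The estimator is $(w,1)$-accurate with $w=CN^{-\gamma/2}$.
By \eqref{eq:fixed}, $\|Z_0\|_2\le C\kappa w$ and $\PP^N\{Z_0>s\}\le e^{1-s/(2\kappa w)}$.
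The Cauchy--Schwarz inequality and Lemma~\ref{lem:int}, with $\theta=s/(\kappa w)$, give the second term of the bound.

(ii) By \eqref{eq:fixed}, $Z_0\le32c_0\kappa v$ with probability at least $1-\rho$.
On this event \eqref{eq:unsplit} gives $T_K\subset\hat f(x)$.
Since always $G\le\kappa$, we get $\EE G_+\le\EE R_K+\kappa\rho$.
The risk bound follows from Lemmas~\ref{lem:rank}(c) and~\ref{lem:int}.

Finally, $\fp(\hat f(x))\le\beta+32c_0\kappa v+H$, with $H$ as in Lemma~\ref{lem:rank} for $m=\kappa$.
Put $\lambda'=\Lambda_\kappa+\log(1/\rho)$ and $w=16c_0r(\lambda')\le16c_0(u+v)$.
By \eqref{eq:plus}, $\EE\sum_l(\xi_l-w)_+\le Lwe^{-\lambda'}\le\kappa w\rho$.
Thus $H\le3\kappa w$ with probability at least $1-\rho$, which gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:fplow}}

\begin{proof}
We construct one family for each term, and then choose the family that belongs to the largest term.
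Families 1--3 prove (i), and Families 2 and 4 prove (ii).

Put $\nu=\beta/\kappa\le1/2$ and $d=\lfloor L/\kappa\rfloor-1\ge2$.
Then $\log(d+1)\le\Lambda_\kappa\le\log(e(d+2))$.
We take $a=a(\log(1/\rho))$ in Family 2 and $a=a(\Lambda_\kappa)$ in the others.
In all cases $\kappa a\le\nu/8\le1/16$, and in particular $a\le1/32$.
There are at most $\kappa d\le L-2\beta$ active labels.

On easy parts, one inactive label has $\eta^l=3/4$, another $2\beta-1$ inactive labels have $\eta^l=1/2$, and the remaining inactive labels have $\eta^l=0$.
In Model U the active labels have $g^l=\nu/4$ there, so that $\eta^l\le1/4$.
In both models, therefore, easy parts have $K=2\beta$, $s=1/4$ and $\Delta\ge1/4$.
To verify Assumption~\ref{ass:marg}, it then suffices to check that on all hard parts
\begin{equation}\label{eq:check}
q\le(8\Delta)^{\alpha_1}\wedge(8s)^{\alpha_2}.
\end{equation}
On hard parts, inactive labels have $\eta^l=0$ unless stated otherwise.
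In Model U, active labels have $g^l=1-b$ there.
Each choice of $b$ below lies in $[\nu/4,\nu+a]$, so the condition on $g$ holds.

Fix $x$ in the hard part of $I_j$, outside the finitely many null sets on which validity may fail, and write $T=\hat f(x)$.
Expectations include the random choice of $B$.
The hard parts have total mass $q$, and $\PP_X$ restricted to them does not depend on $B$.
A bound $\EE G_+\ge h$ at every such $x$ thus gives $\max_{\PP}\EE\cE(\hat f)\ge qh/L$.
We use \eqref{eq:a} to compare $a$ with $u$ or $v$.

\medskip\noindent\emph{Family 1: the term $\Psi_1$.}
Use Model U with $\kappa$ groups of size $d$, and draw $B$ as in Lemma~\ref{lem:fano}.
Take $b=\beta/(\kappa+\frac12)\in[4\nu/5,\nu]$ and $q=a^{\alpha_1}$.
The set $B_j$ leaves slack $b/2+\kappa a<b$, and any further label costs at least $b$.
Hence $K=\kappa$, $\Delta=a$ and $s\ge\nu/4$.
Condition \eqref{eq:check} holds because $q\le u^{\alpha_1}\le\nu^{\alpha_2}$.

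Let $T'=T$ if $|T|\le\kappa$, and $T'=\emptyset$ otherwise. Then
\[
G_+\ge a(\kappa-|T'\cap B_j|)-a\kappa\one\{|T|>\kappa\}.
\]
Sets with more than $\kappa$ labels are infeasible.
Lemma~\ref{lem:fano} and validity give $\EE G_+\ge a\kappa(1/4-\rho)\ge a\kappa/8$.
This yields the lower bound $c\Psi_1/L$.

\medskip\noindent\emph{Family 2: the term $\Psi_2$.}
Use the variant of Model U with $\kappa-1$ identical active labels.
Draw the $B_j$ independently and uniformly from $\{\emptyset,\cA\}$.
On hard parts give one inactive label the value $1/4$, and take
\[
b=\frac{\beta-3/4}{\kappa-1}+\frac a2,\qquad q=(\kappa a)^{\alpha_2}.
\]
The first summand of $b$ lies in $[\nu/4,\nu]$.
If $B_j=\cA$, then $K=\kappa$, $s=(\kappa-1)a/2\ge\kappa a/4$ and $\Delta=1/4$.
If $B_j=\emptyset$, then $K=\kappa-1$, $s=3/4-(\kappa-1)a/2\ge1/2$ and $\Delta=3/4-b\ge1/8$.
So \eqref{eq:check} holds.
Assumption~\ref{ass:sparse} holds too: $\sum_l\eta^l$ is at most $\kappa-3/4$ on hard parts and at most $\beta+\kappa/4$ on easy parts.

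Fix the sets $B_i$ with $i\neq j$.
If $B_j=\emptyset$, the event $\{|T|\ge\kappa\}$ has probability at most $\rho$, by validity.
By Lemma~\ref{lem:model} and \eqref{eq:a}, the divergence from the case $B_j=\cA$ to this case is less than $\frac16\log(1/\rho)$.
By data processing and \eqref{eq:kl}, the event has probability at most $3/4$ when $B_j=\cA$.
In that case $|T|<\kappa$ implies $G\ge1/4$.
Hence $\EE G_+\ge1/32$, which yields $c\Psi_2/L$.

\medskip\noindent\emph{Family 3: the term $\Psi_3$.}
Proceed as in Family 1, but with $b=\nu+7a/8$ and $q=a^{\alpha_1}\wedge(\kappa a)^{\alpha_2}$.
Now $K=\kappa$, $\Delta=a$ and $s=\kappa a/8$, so \eqref{eq:check} holds.
A set $T$ of size $\kappa$ has $\fp(T)\ge\kappa b-a|T\cap B_j|$.
It can therefore be feasible only if $|T\cap B_j|\ge7\kappa/8$.

Define $T'$ as in Family 1.
By Lemma~\ref{lem:fano} and Markov's inequality, $|T'\cap B_j|<7\kappa/8$ with probability at least $1/7$.
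With probability at least $1/7-\rho\ge1/56$, this happens and $T$ is feasible.
Then $T=T'$ and $|T|\le\kappa-1$, so $G\ge1-b+a\ge1/2$.
Hence $\EE G_+\ge1/112$, which yields $c\Psi_3/L$.

\medskip\noindent\emph{Family 4: the term $\frac\beta\kappa\Psi_1$ under sparsity.}
Use Model V with $\beta-1$ groups of size $d$ and $q=a^{\alpha_1}/2$, and draw $B$ as in Lemma~\ref{lem:fano}.
This model is available because $a\log(d+1)\le u\Lambda_\kappa\le1$.
On hard parts give one inactive label $l_0$ the value $1/2$.
The set $\{l_0\}\cup B_j$ leaves slack $\frac12+(\beta-1)(a+a/d)$, which is less than the cost $1-a/d$ of the next label.
Thus $K=\beta$, $\Delta=a$ and $s\ge1/2$, so \eqref{eq:check} holds.
The sum $\sum_l\eta^l$ equals $\frac12+2(\beta-1)a\le1$ on hard parts and $\beta+\frac14$ on easy parts.
So Assumption~\ref{ass:sparse} holds.

Let $T'=T\setminus\{l_0\}$ if $l_0\in T$ and $|T|\le\beta$, and let $T'=\emptyset$ otherwise.
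If $|T|\le\beta$ and $l_0\notin T$, then $G\ge\frac12-2a\beta\ge a\beta$.
In all cases, therefore,
\[
G_+\ge a(\beta-1-|T'\cap B_j|)-a(\beta-1)\one\{|T|>\beta\}.
\]
Lemma~\ref{lem:fano} and validity give $\EE G_+\ge a(\beta-1)/8\ge a\beta/16$.
This yields $c\beta u^{1+\alpha_1}/L$ and completes the proof.
\end{proof}

\end{document}
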